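\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vio}{\mathrm{Vio}}

\begin{document}

\title{Dynamic Regret and Hard Constraint Violation in Prediction-Free Microgrid Dispatch:\\ A Free-Multiplier Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the performance theorem of Huang \emph{et al.} for prediction-free microgrid dispatch, with their algorithm, parameters and assumptions. We show that each expert in the algorithm obeys the usual gradient descent inequality for the loss ``cost plus $\lambda$ times violation'', for all $\lambda\ge0$ at once. This inequality is summed once. The choice $\lambda=0$ leads to dynamic regret $O(T^{1/2+\chi}\sqrt{1+P_x})$, where $P_x$ is the path length of the hindsight optimum. A second choice gives hard violation $O(\log_2(T)(T^{1-\chi/2}+\sqrt{TP_x}))$ in a few lines, which replace the entire violation analysis of the original proof. This is the stated rate $O(\log_2(T)T^{1-\chi/2})$ throughout the regime $P_x=o(T^{1-2\chi})$ considered by Huang \emph{et al.}, and beyond it. Without any restriction on $P_x$ that rate is false. A planar example and a short refinement show that it holds in the worst case exactly when $P_x=O(T^{1-\chi}\log_2^2T)$.
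\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEsetlabelwidth{$\alpha_{i,t}/a_i$xx}]
\item[$T/N$] Number of periods/experts
\item[$f_t/h_t/v_t$] Cost/constraint/violation function
\item[$x_t/x_{i,t}$] Decision of the algorithm/expert $i$
\item[$\nu_{i,t}/\rho_{i,t}$] Multiplier vector/weight of expert $i$
\item[$\alpha_{i,t}/a_i$] Current/final step size of expert $i$
\item[$x_t^*/y_t$] Optimal/arbitrary feasible comparator
\item[$P_x/P$] Path length of $(x_t^*)$/$(y_t)$
\item[$R_i/V_i$] Regret/hard violation of expert $i$
\item[$\lambda$] Free multiplier, used only in the analysis
\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{M}{icrogrid} operators must fix each dispatch decision before the load, renewable output and price of the interval are known. Huang \emph{et al.}~\cite{huang} model this task as online convex optimization (OCO) with time-varying constraints. Their algorithm runs several penalized proximal updates, called experts, and averages them with exponential weights. Their Theorem~1 states that its dynamic regret is $O(T^{1/2+\chi}\sqrt{1+P_x})$ and that its hard constraint violation is $O(\log_2(T)T^{1-\chi/2})$.

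The tools for the regret bound are classical. Zinkevich~\cite{zinkevich} bounded the dynamic regret of gradient descent by a telescoping sum involving the path length. Zhang \emph{et al.}~\cite{zhang} adapted to an unknown path length by running exponential weights~\cite{cbl} over a geometric grid of step sizes, and Yi \emph{et al.}~\cite{yi} carried this scheme over to fixed long-term constraints. Most of the work lies in the violation bound, for which three classes of arguments are relevant.

The first class studies the dual variable. Mahdavi \emph{et al.}~\cite{mahdavi} obtain a saddle-point inequality with a free comparison multiplier and then optimize that multiplier. Yuan and Lamperski~\cite{yuan} bound regret and squared violation jointly. Virtual queues are controlled by drift estimates in~\cite{yi,wang}. These arguments depend on the particular dual update. The second class builds the penalty into a surrogate loss and passes it to a standard OCO routine~\cite{sinha,supantha}. In this way Supantha and Sinha~\cite{supantha} obtain $O(\sqrt{T(1+P_x)})$ for both metrics without a common feasible point. Their rates are better than those of~\cite{huang}, but concern a different algorithm.

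The third class, and the closest to this paper, originates with Guo \emph{et al.}~\cite{guo}, who analyze a proximal update with a clipped constraint and a floor on the multiplier. The proof in~\cite{huang} follows the same route, and the later dispatch study~\cite{qi} states only a regret bound. We know of no simpler proof for the algorithm of~\cite{huang}. This route has two drawbacks:

\begin{enumerate}
\item \textbf{Separate accounting for violation.} After the regret has been summed, a second sum bounds the residual violations $\|[h_t(x_{i,t+1})]_+\|$, and a third bounds the squared movements $\|x_{i,t+1}-x_{i,t}\|^2$. A further inequality transfers these two estimates to the decisions $x_{i,t}$.
\item \textbf{Hidden dependence on the path length.} The movement estimate telescopes when the comparator is a fixed point feasible in every period, as in~\cite{guo}. In Appendix~C of~\cite{huang} the comparator moves, and the resulting term of order $P_x$ is omitted.
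\end{enumerate}

\begin{table*}[t]
\centering
\caption{Routes to a hard constraint violation bound}\label{tab}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llll}
\toprule
Reference & Algorithm & Constraints & Argument for violation\\
\midrule
\cite{yi} & Virtual queue with experts & Fixed & Queue drift\\
\cite{wang} & Doubly-bounded queue & Time-varying & Queue drift and variation of the constraints\\
\cite{supantha} & OCO routine on a surrogate loss & Time-varying & Regret of the surrogate loss\\
\cite{guo} & Multiplier floor & Common feasible point & Residual sum, movement sum, transfer\\
\cite{huang} & Multiplier floor with experts & Time-varying & Residual sum, movement sum, transfer\\
This paper & Same as~\cite{huang} & Time-varying & The regret inequality at another value of $\lambda$\\
\bottomrule
\end{tabular}
\end{table*}

Table~\ref{tab} compares these routes. This paper makes two contributions:

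\begin{enumerate}
\item \textbf{Proof Method:} We derive both bounds from one inequality with a free multiplier. The residual sum and the movement sum are no longer needed, and no drift estimate or dual regret bound takes their place. Optimizing a free multiplier is an idea from~\cite{mahdavi}, and the telescoping and weighting steps are those of~\cite{zinkevich,zhang,cbl}. Our addition is that the proximal step alone supplies the inequality for every multiplier. No result from these works is assumed.
\item \textbf{Range of Validity:} We determine exactly how fast $P_x$ may grow before the violation rate stated in~\cite{huang} fails.
\end{enumerate}

Section~\ref{sec:prelim} recalls the problem and the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:case} examines a worst-case instance, and Section~\ref{sec:end} concludes. The main proof occupies Appendices~\ref{app:lemma}--\ref{app:vio}.

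\section{Problem Formulation and Preliminaries}\label{sec:prelim}

\subsection{Online Dispatch Problem}

The theorem of~\cite{huang} uses only the following compact form of the dispatch problem. In period $t=1,\dots,T$, where $T\ge2$, the operator chooses $x_t\in X\subset\mathbb R^n$ and then observes $f_t:X\to\mathbb R$ and $h_t:X\to\mathbb R^m$. Vector inequalities, maxima and positive parts are taken componentwise. Norms are Euclidean for vectors and spectral for matrices. The assumptions of~\cite{huang} are as follows, for all $t$ and all $x,y\in X$.

\emph{Assumption 1:} The set $X$, the function $f_t$ and the components of $h_t$ are convex, and $\|x-y\|\le W$.

\emph{Assumption 2:} $|f_t(x)-f_t(y)|\le F$ and $\|h_t(x)\|\le F$.

\emph{Assumption 3:} Subgradients exist and satisfy $\|\partial f_t(x)\|\le J$ and $\|\partial h_t(x)\|\le J$, where the rows of $\partial h_t$ are subgradients of the components of $h_t$.

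A sequence $(y_t)$ in $X$ is \emph{feasible} if $h_t(y_t)\le0$ for all $t$. Its path length is $P=\sum_{t=1}^Tp_t$, where $p_t=\|y_{t+1}-y_t\|$ and $y_{T+1}=y_T$. Let $(x_t^*)$ be a feasible sequence of least total cost, with path length $P_x$. With $v_t(x)=\|[h_t(x)]_+\|$, the two metrics are
\begin{equation*}
\Reg=\sum_{t=1}^T[f_t(x_t)-f_t(x_t^*)],\qquad \Vio=\sum_{t=1}^Tv_t(x_t).
\end{equation*}

\subsection{Real-Time Control Policy}

The algorithm of~\cite{huang} starts from arbitrary $x_{i,1}\in X$, $\nu_{i,0}=0$ and $\rho_{i,1}=(N+1)/[i(i+1)N]$, for $i=1,\dots,N$. It plays $x_t=\sum_i\rho_{i,t}x_{i,t}$ and updates
\begin{subequations}\label{alg}
\begin{align}
\nu_{i,t}&=\max(\nu_{i,t-1}+\beta_t[h_t(x_t)]_+,\ \theta_{i,t}),\label{nu}\\
x_{i,t+1}&=\arg\min_{x\in X}\{\alpha_{i,t}\langle\partial f_t(x_{i,t}),x-x_{i,t}\rangle\notag\\
&\qquad+\alpha_{i,t}\beta_t\langle\nu_{i,t},[h_t(x)]_+\rangle+\|x-x_{i,t}\|^2\},\label{prox}\\
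\ell_{i,t}&=\langle\partial f_t(x_t),x_{i,t}-x_t\rangle,\\
\rho_{i,t+1}&=\rho_{i,t}e^{-\gamma\ell_{i,t}}/Z_t,\quad Z_t=\textstyle\sum_j\rho_{j,t}e^{-\gamma\ell_{j,t}}.\label{rho}
\end{align}
\end{subequations}
As in~\cite{huang}, all minimizers are taken to exist, which is automatic if $X$ is closed. For $0<\chi<\delta<\frac12$, the parameters are
\begin{equation}\label{par}
\begin{gathered}
N=[\tfrac12\log_2(1+T)]+1,\qquad\gamma=1/\sqrt T,\\
\alpha_{i,t}=2^{i-1}t^{-\frac12-\chi},\quad\beta_t=t^{\frac12+\delta},\quad\theta_{i,t}=2^{i-1}t.
\end{gathered}
\end{equation}
The bracket may be rounded either way. Constants in $O(\cdot)$ depend only on $W$, $F$, $J$ and $\chi$.

\subsection{Elementary Facts}

The map $w\mapsto\|[w]_+\|$ is the distance to the nonpositive orthant, and is convex, nondecreasing and $1$-Lipschitz. Hence $v_t$ is convex. Since $h_t(x)\le h_t(z)+\partial h_t(x)(x-z)$, we also have
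\begin{equation}\label{lip}
0\le v_t\le F,\qquad v_t(x)\le v_t(z)+J\|x-z\|.
\end{equation}
Every entry of $\alpha_{i,t}\beta_t\nu_{i,t}$ is at least $4^{i-1}t^{1+\delta-\chi}\ge1$, so
\begin{equation}\label{floor}
\alpha_{i,t}\beta_t\langle\nu_{i,t},[h_t(x)]_+\rangle\ge v_t(x).
\end{equation}
Finally, put $a_i=\alpha_{i,T}$ and $\kappa=2/(1-2\chi)$. From $\sqrt T<2^N\le4\sqrt{1+T}$ and comparison with an integral,
\begin{equation}\label{steps}
a_i\le3T^{-\chi},\qquad\sum_{t=1}^T\frac{\alpha_{i,t}}{a_i}=\sum_{t=1}^T\Big(\frac Tt\Big)^{\frac12+\chi}\le\kappa T.
\end{equation}

\section{Free-Multiplier Analysis}\label{sec:main}

\subsection{Motivation and Key Inequality}

Gradient descent on the loss $f_t+\lambda v_t$ would control cost and violation together. However, it must commit to one $\lambda$, and the regret bound calls for a small value while the violation bound calls for a large one. The update~\eqref{prox} satisfies the gradient descent bound for every $\lambda$, so the value can be chosen afterwards.

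\begin{lemma}\label{lem}\textbf{\emph{One Inequality for All Multipliers.}}
Under Assumptions 1--3, let $(y_t)$ be feasible with path length $P$, and put $K=(J^2+F)/4$,
\begin{equation*}
R_i=\sum_{t=1}^T[f_t(x_{i,t})-f_t(y_t)],\qquad V_i=\sum_{t=1}^Tv_t(x_{i,t}).
\end{equation*}
For every expert $i$ and every $\lambda\ge0$,
\begin{equation}\label{key}
R_i+\lambda V_i\le\frac{W^2+2WP}{a_i}+\kappa K(1+\lambda)^2Ta_i.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\begin{remark}\textbf{\emph{Rationale.}}
If $x_{i,t}$ violates the constraint badly, every candidate in~\eqref{prox} is expensive: nearby points pay the penalty and distant points pay the quadratic term. The optimal value of~\eqref{prox} therefore already accounts for $v_t(x_{i,t})$. Earlier proofs estimate the two payments separately over the horizon, whereas we bound their sum within the period. The multipliers enter only through~\eqref{floor}, so the accumulation in~\eqref{nu} and the condition $\delta>\chi$ are not essential.
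\end{remark}

\subsection{Performance Guarantee}

\begin{theorem}\label{thm}\textbf{\emph{Dynamic Regret and Hard Violation.}}
Under Assumptions 1--3, algorithm~\eqref{alg} with parameters~\eqref{par} satisfies
\begin{subequations}
\begin{align}
\Reg&=O\big(T^{\frac12+\chi}\sqrt{1+P_x}\big),\label{reg}\\
\Vio&=O\big(\log_2(T)\,(T^{1-\frac\chi2}+\sqrt{TP})\big),\label{vio}
\end{align}
\end{subequations}
where $P$ is the path length of any feasible sequence, for instance $P=P_x$. In particular,
\begin{equation}\label{stated}
\Vio=O\big(\log_2(T)\,T^{1-\frac\chi2}\big)
\end{equation}
whenever $P_x=O(T^{1-\chi})$. If the constraints have a common feasible point, then~\eqref{stated} holds for every $P_x$.
\end{theorem}

\begin{proof}
Appendices~\ref{app:reg} and~\ref{app:vio} derive~\eqref{reg} and~\eqref{vio} from~\eqref{key}. The last two claims are the cases $P=P_x$ and $P=0$.
\end{proof}

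\begin{remark}\textbf{\emph{Relation to the Original Statement.}}
Theorem~1 of~\cite{huang} consists of~\eqref{reg} and~\eqref{stated}. Its statement places no condition on $P_x$. The remark following it refers to the convention that $P_x$ does not depend on $T$, and asks for $P_x=o(T^{1-2\chi})$ to obtain sublinear performance. Theorem~\ref{thm} contains the original result under either reading. Read as a bound uniform over all path lengths, \eqref{stated} is false, as Section~\ref{sec:case} shows.
\end{remark}

\subsection{Extension to the Sharp Range}

The logarithm in~\eqref{vio} comes from adding the violations of all $N$ experts. It can be removed because the weights change slowly. This refinement is not needed for Theorem~\ref{thm}.

\begin{proposition}\label{prop}\textbf{\emph{Violation Without the Logarithm.}}
In the setting of Theorem~\ref{thm}, $\Vio=O(T^{1-\chi/2}+\sqrt{TP})$. Hence~\eqref{stated} holds whenever $P_x=O(T^{1-\chi}\log_2^2T)$.
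\end{proposition}

\begin{proof}
See Appendix~\ref{app:log}.
\end{proof}

\section{Case Study: A Worst-Case Instance}\label{sec:case}

We now show that the term $\sqrt{TP}$ is necessary. The instance drives the experts around a circle by rotating a half-plane. A related construction with half-spaces tangent to spheres is used in~\cite{bala}, for a projection algorithm with a common feasible point.

\subsection{Setups}

Let $X$ be the closed unit disc and let $0<\varepsilon\le\frac12$. Put $z_t=(\cos t\phi,\sin t\phi)$, with $\phi$ chosen so that $\|z_{t+1}-z_t\|=\varepsilon$. The unit vectors $u_t=(z_{t+1}-z_t)/\varepsilon$ also turn by $\phi$ in each period, so $\|u_{t+1}-u_t\|=\varepsilon$. Let $S_t$ be the segment from $z_t$ to $\varepsilon u_t/2$, and define
\begin{equation*}
h_t(x)=\tfrac\varepsilon2-\langle u_t,x\rangle,\qquad f_t(x)=\tfrac14\operatorname{dist}(x,S_t)^2.
\end{equation*}
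Assumptions 1--3 hold with $W=F=2$ and $J=1$. Moreover, $h_t(z_t)=\varepsilon$ and $h_t(z_{t+1})=h_t(\varepsilon u_t/2)=0$. The only feasible point of $S_t$ is thus $\varepsilon u_t/2$, which is therefore the unique optimum $x_t^*$. It follows that $P_x=(T-1)\varepsilon^2/2$. All experts start at $z_1$.

\subsection{Violation of the Algorithm}

Suppose $x_{i,t}=z_t$. Since $\nabla f_t(z_t)=0$, the objective in~\eqref{prox} is $c[h_t(x)]_++\|x-z_t\|^2$ for some $c\ge1\ge2\varepsilon$. It is at least
\begin{equation*}
2\varepsilon h_t(x)+\|x-z_t\|^2=\varepsilon^2+\|x-z_{t+1}\|^2,
\end{equation*}
with equality at $x=z_{t+1}$. Hence $x_{i,t+1}=z_{t+1}$. By induction $x_t=z_t$ for all $t$, and
\begin{equation}\label{lower}
\Vio=T\varepsilon\ge\sqrt{2TP_x}.
\end{equation}

For $\varepsilon=\frac12$ the violation is $T/2$, which rules out~\eqref{stated} for unrestricted $P_x$. As $\varepsilon$ varies, $P_x$ takes every value in $(0,(T-1)/8]$. By~\eqref{lower} and Proposition~\ref{prop}, the rate~\eqref{stated} therefore holds over all instances with $P_x\le B(T)$ if and only if $B(T)=O(T^{1-\chi}\log_2^2T)$.

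\section{Conclusion}\label{sec:end}

The regret and violation bounds for the dispatch algorithm of~\cite{huang} follow from one gradient descent inequality, evaluated at two values of a free multiplier. The proof needs only a lower bound on the algorithm's own multipliers. It also makes explicit a path-length term in the violation, which is harmless in the regime considered in~\cite{huang} and cannot be removed in general.

\appendices

\section{Proof of the key inequality}\label{app:lemma}

Fix $i$ and $t$. Write $x=x_{i,t}$, $z=x_{i,t+1}$, $\alpha=\alpha_{i,t}$, $g=\partial f_t(x)$ and $d=\|z-x\|$. Let $\psi$ be the objective in~\eqref{prox}. We bound its minimum $\psi(z)$ from both sides.

\emph{Lower bound.} Put $s=\alpha\lambda$. Since $1\ge s-s^2/4$, \eqref{lip} gives
\begin{equation*}
v_t(z)\ge s\,v_t(z)-s^2F/4\ge s\,v_t(x)-sJd-s^2F/4.
\end{equation*}
Using~\eqref{floor} and then minimizing over $d$, we get
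\begin{align}
\psi(z)&\ge-\alpha Jd+v_t(z)+d^2\notag\\
&\ge s\,v_t(x)-s^2F/4-(\alpha+s)Jd+d^2\notag\\
&\ge s\,v_t(x)-K(\alpha+s)^2.\label{low}
\end{align}

\emph{Upper bound.} The function $\psi$ is $2$-strongly convex and $z$ minimizes it over $X$, so $\psi(z)\le\psi(y_t)-\|y_t-z\|^2$. The penalty vanishes at $y_t$. With $D_t=\|y_t-x_{i,t}\|^2$, this gives
\begin{align}
\psi(z)&\le\alpha\langle g,y_t-x\rangle+D_t-\|y_t-z\|^2\notag\\
&\le\alpha[f_t(y_t)-f_t(x)]+D_t-D_{t+1}+2Wp_t,\label{up}
\end{align}
because $f_t$ is convex and $\|\cdot-z\|^2$ is $2W$-Lipschitz on $X$.

Comparing~\eqref{low} with~\eqref{up} and dividing by $\alpha$ yields
\begin{multline}\label{one}
f_t(x_{i,t})-f_t(y_t)+\lambda v_t(x_{i,t})\\
\le\frac{D_t-D_{t+1}+2Wp_t}{\alpha_{i,t}}+K(1+\lambda)^2\alpha_{i,t}.
\end{multline}
Now sum over $t$. Since $0\le D_t\le W^2$ and $1/\alpha_{i,t}$ increases to $1/a_i$, we have, with the convention $1/\alpha_{i,0}=0$,
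\begin{equation*}
\sum_{t=1}^T\frac{D_t-D_{t+1}}{\alpha_{i,t}}\le\sum_{t=1}^TD_t\Big(\frac1{\alpha_{i,t}}-\frac1{\alpha_{i,t-1}}\Big)\le\frac{W^2}{a_i}.
\end{equation*}
Also $\sum_tp_t/\alpha_{i,t}\le P/a_i$, and $\sum_t\alpha_{i,t}\le\kappa Ta_i$ by~\eqref{steps}. This proves~\eqref{key}.\hfill$\square$

\section{Proof of the regret bound}\label{app:reg}

We have $\sum_i\rho_{i,t}\ell_{i,t}=0$ and $|\ell_{i,t}|\le JW$. Bounding the exponential by its chord gives $Z_t\le\cosh(\gamma JW)\le e^{J^2W^2/(2T)}$. Iterating~\eqref{rho}, we obtain
\begin{equation*}
1\ge\rho_{i,T+1}\ge\frac{1}{i(i+1)}\exp\Big(-\gamma\sum_{t=1}^T\ell_{i,t}-\frac{J^2W^2}2\Big).
\end{equation*}
By convexity, $f_t(x_t)-f_t(x_{i,t})\le-\ell_{i,t}$. Take $y_t=x_t^*$. Since $\ln(i(i+1))\le2i$, every expert satisfies
\begin{equation}\label{hedge}
\Reg\le R_i+\sqrt T\,(2i+J^2W^2/2).
\end{equation}

Let $q=\sqrt{1+P_x/W}$. As $P_x\le(T-1)W$, we have $1\le q\le\sqrt T<2^N$, so some $i\le N$ satisfies $2^{i-1}\le q<2^i$. For this expert $i\le q$, and~\eqref{key} with $\lambda=0$ gives
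\begin{equation*}
R_i\le4W^2qT^{\frac12+\chi}+\kappa KqT^{\frac12-\chi}.
\end{equation*}
Substituting in~\eqref{hedge} proves~\eqref{reg}.\hfill$\square$

\section{Proof of the violation bound}\label{app:vio}

Put $\sigma=T^{-\chi/2}+\sqrt{P/T}$. Then $1+P\le T\sigma^2$, and $a_i\le3\min(\sigma,\sigma^2)$ by~\eqref{steps}. Take $\lambda=\sigma/a_i$ in~\eqref{key}, multiply by $a_i$, and use $R_i\ge-FT$:
\begin{equation*}
\sigma V_i\le FTa_i+W^2+2WP+\kappa KT(a_i+\sigma)^2=O(T\sigma^2).
\end{equation*}
Since $v_t$ is convex and nonnegative, $\Vio\le\sum_iV_i=O(NT\sigma)$, which is~\eqref{vio}.\hfill$\square$

\section{Proof of the extension}\label{app:log}

Jensen's inequality gives $Z_t\ge1$, so $\rho_{i,t+1}\le e^{\gamma JW}\rho_{i,t}$. Split the horizon into at most $\lceil\sqrt T\rceil$ blocks, each of at most $\lceil\sqrt T\rceil$ consecutive periods. If a block $I$ starts at $b$, then $\rho_{i,t}\le e^{JW}\rho_{i,b}$ for all $t\in I$. By convexity of $v_t$,
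\begin{equation*}
\sum_{t\in I}v_t(x_t)\le e^{JW}\max_i\sum_{t\in I}v_t(x_{i,t}).
\end{equation*}
Take $\sigma$ and $\lambda$ as in Appendix~\ref{app:vio}. Sum~\eqref{one} over $I$ only, telescoping as before, and multiply by $a_i$:
\begin{multline*}
\sigma\sum_{t\in I}v_t(x_{i,t})\le W^2\\
+\sum_{t\in I}\Big[2Wp_t+3F\sigma^2+16K\sigma^2(T/t)^{\frac12+\chi}\Big].
\end{multline*}
The right side does not depend on $i$. Adding over the blocks and using~\eqref{steps} gives $\sigma\Vio=O(\sqrt T+P+T\sigma^2)$. This is $O(T\sigma^2)$, because $\sqrt T+P\le T^{1-\chi}+P\le T\sigma^2$. Hence $\Vio=O(T\sigma)$, which proves Proposition~\ref{prop}.\hfill$\square$

\end{document}
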